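\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Gaussian detection and recovery boundaries \\ for separated epidemic changes \\ in the presence of nuisance changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short epidemic segments often have to be found on a background that itself changes, with only duration to tell the two kinds of change apart. We determine what such nuisance changes cost when the signals are numerous and weak. Nuisance changes have arbitrary sizes and are at least $L$ apart. Signals last between fixed fractions $\lambda_0$ and $\lambda<1$ of $L$ and lie far from other changes. The noise is independent and Gaussian, and the series has length $NL$, with $N\to\infty$ and $L/\log N\to\infty$. We find the exact boundary for detecting $N^{1-\beta}$ signals among up to order $N^{1-\alpha}$ nuisance changes. It is an explicit deformation of the Ingster--Donoho--Jin curve, and for $1/2<\beta<1$ it equals that curve if and only if $\alpha\ge\lambda\min(4\beta-2,1)$. We also find the exact strength needed to recover almost all of the signals, which is strictly larger.

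Both boundaries are attained by near-linear-time procedures that need only $L$ and an error level. These control the type I error and the false discovery rate, respectively, in finite samples for any independent observations, so for error control the nuisance changes may alter the whole distribution.
\end{abstract}

\section{Introduction}

An epidemic change is a departure from the background that ends with a return to it. Tests for such changes go back to \citet{LK}, and current methods find many of them in one series \citep{JCL,FEF,ZY}. Peaks in genomic coverage, calls in a sound recording and outbreaks in mortality counts are typical targets. These methods take the background to be constant.

In each of these examples, however, the background also moves. \citet{JM} proposed to model this by nuisance segments that differ from the signals only in lasting longer. (\citet{LT} had treated a single nuisance change with specified distributions.) They constructed a two-level penalised cost detector. Their consistency statement for it is conditional on the nuisance segments being placed correctly, and the joint problem is studied by simulation. This leaves a basic question: when does duration suffice to separate signals from nuisance, and how much power is lost?

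For a known background and many weak signals, the limit of detection is the curve of \citet{Ing} and \citet{DJ}, extended to segments by \citet{KW}. For general piecewise constant means, \citet{VFLR} give the energy needed to detect individual changepoints. \citet{DW} obtain distribution-free false discovery rate control, with optimal Gaussian constants in certain regimes. In these works the null hypothesis is the absence of change, so a nuisance change counts as a discovery.

Our goal is the corresponding theory when the null hypothesis contains every sufficiently slow sequence of changes. For well-separated signals in Gaussian noise, with durations a fixed fraction of the nuisance spacing, we obtain the exact detection boundary (Theorem \ref{thm:det}) and the exact recovery boundary (Theorem \ref{thm:rec}). Nuisance changes do not move the detection boundary until their number passes an explicit polynomial threshold. When their number is unrestricted, the loss can exceed that of projecting out the best-fitting nuisance. For example, if signals last half the nuisance spacing, this projection halves their energy, but in the moderately sparse regime the energy needed for detection grows by a factor $1+\sqrt2$.

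Two developments are required. The first is a test that is calibrated under every nuisance process without estimating it. The second is the solution of a variational problem that identifies the most misleading nuisance. After a background section, Section \ref{sec:det} treats detection and Section \ref{sec:rec} treats recovery. The longer proofs are in the appendices.

\section{Background}

Suppose that $N^{1-\beta}$ out of $N$ independent unit-variance Gaussian variables have mean $\sqrt{2r\log N}$, and the rest have mean zero. For $1/2<\beta<1$, their presence can be detected if $r>\rho(\beta)$ and cannot if $r<\rho(\beta)$, where \citep{Ing,DJ}
\[
\rho(\beta)=\begin{cases}\beta-1/2, & 1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2, & 3/4<\beta<1.\end{cases}
\]
The same curve holds for segments on a zero background, with $N$ the ratio of series length to segment length \citep{KW}. Listing almost all the signals with few false discoveries has the higher threshold $r=\beta$ \citep{AC}. General versions of the detection boundary for a simple null hypothesis are given by \citet{CW} and \citet{Kot}. Our detection lower bound follows their Hellinger approach.

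Optimal tests in these problems compare the number of extreme local statistics with its null expectation. That expectation has to be known to within roughly its square root. With a nuisance process it depends on unknown changes, many of which may be too weak to find and remove. We therefore calibrate by symmetry instead.

Several ingredients of our method are known. \citet{AW} use signs to detect sparse mixtures under a symmetric null. Our local null hypothesis is that one of two contrasts vanishes, as in mediation testing, where exactly similar tests are available \citep{MC}. Grouping hypotheses by auxiliary statistics is a form of filtering \citep{BGH,WGSSO}, and the sign-flip bound for self-normalised sums goes back to \citet{Efr}. For false discovery control we use e-values and self-consistency \citep{BR,WR,RB}.

\section{Detecting weak signals with a nuisance process}\label{sec:det}

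\subsection{Problem setup}

Let $x_1,\dots,x_n$ be independent real observations. We call $t$ a changepoint if $x_t$ and $x_{t+1}$ have different distributions. It is \emph{inside} an interval $J$ if $t,t+1\in J$. A duration $L\ge4$ is given, and we put $N=n/L$, assumed to be at least 21. The series is \emph{nuisance-only} if its changepoints are at least $L$ apart. An interval of length at most $L$ is \emph{null} if at most one changepoint is inside it. In a nuisance-only series all such intervals are null. Gaps between nuisance segments must also be long, since a short gap can be identical to a signal.

Power is studied in the Gaussian model
\begin{equation}\label{eq:model}
x_t=\nu_t+\sum_{I\in\mathcal I}\delta_I1\{t\in I\}+\sigma\varepsilon_t,\qquad \varepsilon_t\text{ iid }\mathcal N(0,1),
\end{equation}
where $\sigma>0$ is fixed, $\nu$ is the nuisance and $\mathcal I$ is a set of $K$ intervals. The \emph{strength} of signal $I$ is $r_I=|I|\delta_I^2/(2\sigma^2\log N)$. All limits are taken with
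\begin{equation}\label{eq:regime}
N\to\infty,\qquad L/\log N\to\infty .
\end{equation}
Fix $\alpha\in[0,1]$, $\beta\in(0,1)$, $0<\lambda_0<\lambda<1$, and a sequence $A_n\to\infty$ with $A_n=N^{o(1)}$. For $r>0$, let $\mathcal S(r)$ be the set of models \eqref{eq:model} such that:
\begin{itemize}
\item[(A1)] the changepoints of $\nu$ are at least $L$ apart;
\item[(A2)] $\nu$ has at most $2N^{1-\alpha}$ changepoints;
\item[(A3)] $K\ge N^{1-\beta}$, and each signal has $\lambda_0L\le|I|\le\lambda L$ and $r_I\ge r$;
\item[(A4)] each signal is at least $A_nL$ away from the other signals, the changepoints of $\nu$ and the ends of the series.
\end{itemize}
Let $\mathcal S_0$ be the set of models satisfying (A1) and (A2) with $K=0$.

The values of $\nu$ are arbitrary, and (A2) is no restriction when $\alpha=0$. Signals may have either sign and may lie within nuisance segments. Some separation is unavoidable, because a signal next to a nuisance change of the same size can simply shift that change.

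\subsection{Proposed method}

A \emph{design} is a tuple $(k,o,i,j)$ of integers. The resolution $k$ satisfies $3\le k\le\min(L-1,\log N)$, and determines $b=\lfloor L/(k+1)\rfloor$ and $D=2k^2$. The series is cut into blocks of length $b$. After skipping $o\in\{0,\dots,D-1\}$ blocks, we group the rest into disjoint \emph{windows} of $D$ consecutive blocks, discarding any remainder. The pair $(i,j)$ must be \emph{admissible}, meaning $1\le i<j<D$ and $2\le j-i\le k-1$. The \emph{core} of a window consists of its blocks $i,\dots,j+1$, and has length at most $L$. Each design has at most $N$ windows, and the number of designs is $M=O(\log^6N)$.

In a window, let $y\in\R^D$ be the vector of block sums divided by $\sqrt b$. Define unit vectors $u,v$ and contrasts $U,V$ by
\[
U=\ip yu=(y_{i+1}-y_i)/\sqrt2,\qquad V=\ip yv=(y_{j+1}-y_j)/\sqrt2 .
\]
Fix a matrix $H$ whose $D-3$ rows are orthonormal and are orthogonal to $u$, $v$ and the constants. Put $\xi=Hy$. The \emph{stratum} of the window is $c=\lfloor\xi\rfloor\in\mathbb Z^{D-3}$, with rounding in each coordinate. We write $n_c$ for the number of windows of the design in stratum $c$. Each window has two scores,
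\[
T=-\sign(U)\sign(V),\qquad W=2^{-1/2}\exp\{\min(\tilde U^2,\tilde V^2)/4\}.
\]
Here $\tilde U=\sum_t(x_{t+b}-x_t)/\{\sum_t(x_{t+b}-x_t)^2\}^{1/2}$, with sums over block $i$, and $\tilde V$ is the same for block $j$. We set $\sign(0)=0$ and $0/0=0$.

\begin{algorithm}
\caption{Stratified sign test}\label{alg:test}
\begin{algorithmic}[1]
\STATE Input: $x_{1:n}$, $L$, level $q\in(0,1)$. Set $\Lambda=\log(2MN/q)$
\FOR{each design}
\STATE Compute $c$, $T$ and $W$ for each window
\STATE For each occupied stratum $c$, let $S_c$ be the sum of $T$ over its windows
\STATE Reject if some $S_c\ge\sqrt{2n_c\Lambda}$, or if some $W\ge e^\Lambda$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A signal gives a rise and a fall within one core, which favours $T=1$. A nuisance change can affect only one of the two contrasts, and the other then makes $T$ symmetric. For large $k$ the contrasts use a small part of the signal energy. The rest is in $\xi$, and moves the signals into strata with few other windows. The score $W$ deals with very strong signals. The algorithm takes $n(\log n)^{O(1)}$ operations and does not use $\sigma$.

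\subsection{Validity}

\begin{lemma}\label{lem:sym}
Fix a design. Given the vectors $\xi$ of all its windows, the windows are independent. A window with a null core has conditional means $\E(T\mid\xi)=0$ and $\E(W\mid\xi)\le1$.
\end{lemma}
\begin{proof}
The windows are disjoint, which gives independence. In a null core, one of the two disjoint block pairs has no changepoint inside, say blocks $i,i+1$. Swapping $x_t$ with $x_{t+b}$, for any set of $t$ in block $i$, then preserves the distribution of the data. It moves $y$ only along $u$, so it preserves $\xi$ and $V$. Swapping all $t$ changes the sign of $T$.

Average over all sets of swaps. The bound $\cosh x\le e^{x^2/2}$ gives $\E(e^{a\tilde U}\mid\xi)\le e^{a^2/2}$ for every $a$. With $Z$ an independent standard normal variable,
\[
\E(e^{\tilde U^2/4}\mid\xi)=\E(e^{Z\tilde U/\sqrt2}\mid\xi)\le\E e^{Z^2/4}=\sqrt2.\qedhere
\]
\end{proof}

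\begin{theorem}\label{thm:level}
For every nuisance-only series of independent observations, Algorithm \ref{alg:test} rejects with probability at most $q$.
\end{theorem}
\begin{proof}
Fix a design and condition on its vectors $\xi$. There are at most $N$ occupied strata and $N$ windows. By Lemma \ref{lem:sym} and the inequalities of Hoeffding and Markov, each causes rejection with probability at most $e^{-\Lambda}$. Summing over designs gives $2MNe^{-\Lambda}=q$.
\end{proof}

\subsection{Detection boundary}

On the triangle $\Delta=\{(s,t):0\le t\le s\le1/2\}$ define
\[
Q(s,t)=\left\{\frac{1-s+(1-\lambda)t}{(1-s)(1-s+t)(1-s+\lambda t)}\right\}^{1/2}.
\]
This is nonincreasing in $\lambda$, and exceeds 1 when $s>0$. Put
\begin{equation}\label{eq:boundary}
r^*=r^*(\alpha,\beta,\lambda)=\max_{(s,t)\in\Delta,\ s>0}\ \frac{(\beta-1+s-\alpha t)_+}{Q(s,t)-1}.
\end{equation}

\begin{theorem}\label{thm:det}
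Consider the Gaussian model \eqref{eq:model} in the regime \eqref{eq:regime}.
\begin{enumerate}
\item If $r>r^*$ and $\log(1/q)=o(\log N)$, the power of Algorithm \ref{alg:test} tends to 1 uniformly over $\mathcal S(r)$.
\item If $r<r^*$, every sequence of tests $\psi_n$, even one that knows $\alpha,\beta,\lambda,r$ and $\sigma$, satisfies
\[
\liminf\Big\{\sup_{\mathcal S_0}P(\psi_n\text{ rejects})+\sup_{\mathcal S(r)}P(\psi_n\text{ accepts})\Big\}\ge1 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendices \ref{app:var} and \ref{app:det}. The least favourable nuisance is a mixture of two step patterns with geometrically decaying heights. One has changes at multiples of $L$ from the start of a would-be signal, and the other at multiples of $L$ from its end. A duality argument shows that when this mixture fails to hide the signals, some stratum reveals them under every nuisance.

\begin{cor}\label{cor:main}
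Let $1/2<\beta<1$.
\begin{enumerate}
\item We have $r^*\ge\rho(\beta)$, with equality if and only if $\alpha\ge\lambda\min(4\beta-2,1)$.
\item If $\alpha=0$ and $\beta\le3/4$, then
\[
r^*=\frac{\beta-1/2}{\sqrt{(4-2\lambda)/(1+\lambda)}-1}.
\]
\end{enumerate}
\end{cor}

See Appendix \ref{app:cor} for the proof. By the first part, $N^{1-\lambda}$ nuisance changes of any size never move the boundary. In the second part, the ratio $r^*/\rho(\beta)$ is about 1.49, 2.41 and 5.12 for $\lambda=1/4$, $1/2$ and $3/4$. Projecting out the best-fitting nuisance would suggest $1/(1-\lambda)$, that is, 1.33, 2 and 4.

\subsection{Crowded changes}

If (A1) fails, two nearby rises favour $T=-1$ and could cancel the evidence from the signals. With known Gaussian noise this can be prevented. On each interval $[a,a+1)$, $a\in\mathbb Z$, let $g$ be the monic quadratic that is orthogonal to all linear functions under the standard normal density restricted to that interval.

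\begin{prop}\label{prop:crowd}
In model \eqref{eq:model} with $\sigma$ known, divide the data by $\sigma$. In Algorithm \ref{alg:test}, append $\lfloor U\rfloor$ and $\lfloor V\rfloor$ to the stratum label and replace $T$ by $g(U)g(V)$. The resulting test has level $q$ when $K=0$ and (A1) holds. Part 1 of Theorem \ref{thm:det} holds for it without assumption (A1).
\end{prop}

The proof is in Appendix \ref{app:crowd}. For this version, signals that violate (A4) can be counted as part of $\nu$, as long as (A2)--(A4) then hold.

\section{Recovering the signals}\label{sec:rec}

\subsection{Proposed method}

A recovery procedure reports a family $\mathcal R$ of disjoint intervals of length at most $L$. Its false discovery proportion (FDP) is the fraction of them that are null, or zero if $\mathcal R$ is empty. An interval around a single nuisance change is therefore a false discovery. Algorithm \ref{alg:rec} weights each window by the rarity of its stratum. It uses the weights $\pi(c)=\prod_p\{3(1+|c_p|)^2\}^{-1}$, whose sum over $c$ is at most 1.

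\begin{algorithm}
\caption{Recovery of signal segments}\label{alg:rec}
\begin{algorithmic}[1]
\STATE Input: $x_{1:n}$, $L$, level $q\in(0,1)$
\STATE For each window of each design, compute $e=\dfrac{W}{2M}\Big(\dfrac1N+\dfrac{\pi(c)}{n_c}\Big)$
\FOR{$\kappa=1,2,4,\dots$ up to $n$}
\STATE Let $\mathcal R_\kappa$ be a largest family of disjoint cores of windows with $e\ge1/(q\kappa)$
\ENDFOR
\STATE Output: $\mathcal R_\kappa$ for the largest $\kappa$ with $|\mathcal R_\kappa|\ge\kappa$, or $\emptyset$ if there is none
\end{algorithmic}
\end{algorithm}

Step 4 is solved by greedy selection in order of right endpoints, so the cost is again $n(\log n)^{O(1)}$.

\begin{theorem}\label{thm:fdr}
For any independent observations, Algorithm \ref{alg:rec} has $\E(\mathrm{FDP})\le q$.
\end{theorem}
\begin{proof}
Each reported core has $1/|\mathcal R|\le1/\kappa\le qe$. Hence FDP is at most $q$ times the sum of $e$ over all windows with null cores. Within a design, the weights $1/N+\pi(c)/n_c$ depend only on the vectors $\xi$ and sum to at most 2. By Lemma \ref{lem:sym}, each design contributes at most $1/M$ to the expected sum.
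\end{proof}

\subsection{Recovery boundary}

A signal is \emph{found} if both of its changepoints are inside one reported interval. In $\mathcal S(r)$, for large $n$, found signals correspond one-to-one to reported intervals that are not null. The \emph{risk} is $\E(\mathrm{FDP})$ plus the expected fraction of signals not found. Put
\[
r^\circ=\max\Big\{\beta,\ \frac{\beta-\alpha}{1-\lambda}\Big\}.
\]

\begin{theorem}\label{thm:rec}
Consider the Gaussian model \eqref{eq:model} in the regime \eqref{eq:regime}.
\begin{enumerate}
\item If $r>r^\circ$, $q\to0$ and $\log(1/q)=o(\log N)$, the risk of Algorithm \ref{alg:rec} tends to 0 uniformly over $\mathcal S(r)$.
\item If $r<r^\circ$, every recovery procedure has maximum risk at least $1-o(1)$ over $\mathcal S(r)$.
\item We have $r^*<r^\circ$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:rec}. Between the two boundaries one can establish that the series is not explained by nuisance changes, although the signals cannot be reliably listed.

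\section{Discussion}

Under (A1)--(A4) and Gaussian noise, duration alone separates signals from nuisance for every $\lambda<1$. The price is a constant factor in signal energy, given exactly by $r^*$ and $r^\circ$. The nuisance segments need not be located, and no further loss in the boundaries comes from adapting to the unknown parameters or from requiring distribution-free error control. The lower bounds apply to all methods, including penalised cost detectors.

The results have several limits. Error control requires independent observations, and optimality is proved only for Gaussian noise. We do not determine the constants when signals may lie within a bounded multiple of $L$ of other changes. For $\beta\le1/2$ we have $r^*=0$, and we do not resolve the smaller scale on which detection then becomes impossible. Finally, the power statements are asymptotic and we report no experiments. The strata have high dimension, so coarser ones would probably be needed at moderate $N$. The proofs of Theorems \ref{thm:level} and \ref{thm:fdr} allow any stratification based on $\xi$, with weights summing to at most 1.

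\begin{thebibliography}{99}\small
\bibitem[Arias-Castro and Chen(2017)]{AC} Arias-Castro, E. and Chen, S. (2017) Distribution-free multiple testing. \emph{Electron. J. Statist.}, 11.
\bibitem[Arias-Castro and Wang(2017)]{AW} Arias-Castro, E. and Wang, M. (2017) Distribution-free tests for sparse heterogeneous mixtures. \emph{TEST}, 26.
\bibitem[Blanchard and Roquain(2008)]{BR} Blanchard, G. and Roquain, E. (2008) Two simple sufficient conditions for FDR control. \emph{Electron. J. Statist.}, 2.
\bibitem[Bourgon et al.(2010)]{BGH} Bourgon, R., Gentleman, R. and Huber, W. (2010) Independent filtering increases detection power for high-throughput experiments. \emph{Proc. Natl Acad. Sci. USA}, 107.
\bibitem[Cai and Wu(2012)]{CW} Cai, T. T. and Wu, Y. (2012) Optimal detection for sparse mixtures. arXiv:1211.2265.
\bibitem[Davis and Walther(2026)]{DW} Davis, L. and Walther, G. (2026) An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.
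\bibitem[Donoho and Jin(2004)]{DJ} Donoho, D. and Jin, J. (2004) Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32.
\bibitem[Efron(1969)]{Efr} Efron, B. (1969) Student's $t$-test under symmetry conditions. \emph{J. Am. Statist. Ass.}, 64.
\bibitem[Fisch et al.(2018)]{FEF} Fisch, A. T. M., Eckley, I. A. and Fearnhead, P. (2018) A linear time method for the detection of point and collective anomalies. arXiv:1806.01947.
\bibitem[Ingster(1997)]{Ing} Ingster, Yu. I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Meth. Statist.}, 6.
\bibitem[Jeng et al.(2010)]{JCL} Jeng, X. J., Cai, T. T. and Li, H. (2010) Optimal sparse segment identification with application in copy number variation analysis. \emph{J. Am. Statist. Ass.}, 105.
\bibitem[Juodakis and Marsland(2020)]{JM} Juodakis, J. and Marsland, S. (2020) Epidemic changepoint detection in the presence of nuisance changes. arXiv:2008.08240.
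\bibitem[Kotekal(2021)]{Kot} Kotekal, S. (2021) Statistical limits of sparse mixture detection. arXiv:2104.02507.
\bibitem[Kou and Walther(2019)]{KW} Kou, J. and Walther, G. (2019) Large-scale inference with block structure. arXiv:1907.00085.
\bibitem[Lau and Tay(2019)]{LT} Lau, T. S. and Tay, W. P. (2019) Quickest change detection in the presence of a nuisance change. \emph{IEEE Trans. Signal Process.}, 67.
\bibitem[Levin and Kline(1985)]{LK} Levin, B. and Kline, J. (1985) The cusum test of homogeneity with an application in spontaneous abortion epidemiology. \emph{Statist. Med.}, 4.
\bibitem[Miles and Chambaz(2021)]{MC} Miles, C. H. and Chambaz, A. (2021) Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.
\bibitem[Ren and Barber(2024)]{RB} Ren, Z. and Barber, R. F. (2024) Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{J. R. Statist. Soc.} B, 86.
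\bibitem[Sion(1958)]{Sion} Sion, M. (1958) On general minimax theorems. \emph{Pacific J. Math.}, 8.
\bibitem[Verzelen et al.(2020)]{VFLR} Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2020) Optimal change-point detection and localization. arXiv:2010.11470.
\bibitem[Wang et al.(2022)]{WGSSO} Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022) Detecting multiple replicating signals using adaptive filtering procedures. \emph{Ann. Statist.}, 50.
\bibitem[Wang and Ramdas(2022)]{WR} Wang, R. and Ramdas, A. (2022) False discovery rate control with e-values. \emph{J. R. Statist. Soc.} B, 84.
\bibitem[Zhao and Yau(2019)]{ZY} Zhao, Z. and Yau, C. Y. (2019) Alternating pruned dynamic programming for multiple epidemic change-point estimation. arXiv:1907.06810.
\end{thebibliography}

\appendix

\section{The least favourable nuisance}\label{app:var}

We measure time in units of $L$ and work in $L^2(\R)$. Define
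\[
\Pi(z)=\sup\sum_J\frac1{|J|}\Big(\int_Jz\Big)^2,
\]
where the supremum is over finite families of disjoint bounded intervals of length at least 1. Each sum is the squared norm of an orthogonal projection of $z$. Hence $\sqrt\Pi$ is a seminorm bounded by $\|\cdot\|$, and $\Pi$ is convex and continuous. Also $\Pi(z)\le(\int|z|)^2$.

Let $\chi=\lambda^{-1/2}1_{[0,\lambda)}$. Let $P_1$ and $P_2$ be the projections that average over the intervals $[j,j+1)$ and $[j+\lambda,j+1+\lambda)$, $j\in\mathbb Z$, respectively. Put $P=(P_1+P_2)/2$.

\begin{lemma}\label{lem:var}
For $0\le\gamma\le1$, let $z_\gamma=(\mathrm{Id}+\gamma P)^{-1}\chi$. Then
\[
\sup_f\{2\ip f\chi-\|f\|^2-\gamma\Pi(f)\}=\ip{z_\gamma}\chi=R(\gamma):=\left\{\frac{1+\gamma(1-\lambda)}{(1+\gamma)(1+\gamma\lambda)}\right\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $z=z_\gamma$. We have $\Pi(f)\ge(\|P_1f\|^2+\|P_2f\|^2)/2=\ip f{Pf}$. Replacing $\Pi(f)$ by this lower bound gives a quadratic with maximum $\ip z\chi$, attained at $z$. The first equality therefore follows once we show that $\Pi(z)\le\ip z{Pz}$.

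\emph{Decay of $z$.} Define cells $C_{2j}=[j,j+\lambda)$ and $C_{2j+1}=[j+\lambda,j+1)$. Their lengths satisfy $w_i+w_{i+1}=1$. Since $z=\chi-\gamma Pz$, the function $z$ is constant on cells. It is invariant under $x\mapsto\lambda-x$, which exchanges $P_1$ with $P_2$ and $C_i$ with $C_{-i}$. Let $M_i=\int_{C_i}z$ and $a_i=M_i+M_{i+1}$. Then $a_{-i-1}=a_i$, so
\[
\|P_1z\|^2=\|P_2z\|^2=\ip z{Pz}=\sum_{i\ge0}a_i^2 .
\]
For $i\ge1$ we have $M_i=-\gamma w_i(a_{i-1}+a_i)/2$. Adding the equations for $i$ and $i+1$ gives
\[
a_i=-\frac\gamma{2+\gamma}(w_ia_{i-1}+w_{i+1}a_{i+1}).
\]
Thus $\sup_{j\ge i}|a_j|\le\frac13\sup_{j\ge i-1}|a_j|$. The last supremum must then equal $|a_{i-1}|$, so $|a_i|\le|a_{i-1}|/3$ for $i\ge1$.

\emph{Reduction to cells.} Take any family in the definition of $\Pi(z)$. Let each endpoint vary in the closure of its cell, keeping the intervals ordered, non-overlapping and of length at least 1. On this polytope each term is the square of an affine function divided by a positive affine function, and so is convex. The sum is therefore maximised at a vertex.

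At a vertex, every endpoint is linked to a cell boundary by a chain of tight constraints, for otherwise the chain could be translated in both directions. Linked endpoints differ by integers, and the set of cell boundaries is invariant under integer shifts. So all endpoints are cell boundaries, and each interval has at least two cells. Splitting an interval cannot decrease the sum, so we may assume that each has two or three cells.

\emph{Bounding the sum.} An interval whose first cell is $i\ge0$ contributes at most $a_i^2$. For two cells this is an equality. For three cells, $|M_{i+2}|\le2w_i|a_i|/9$, and the contribution is at most $a_i^2(1+2w_i/9)^2/(1+w_i)\le a_i^2$. The mirror statement holds on the left. The remaining interval $C_{-1}\cup C_0\cup C_1$ has integral $a_0+M_1$. Here $a_0M_1\le0$ and $|M_1|\le|a_0|$, so it contributes at most $a_0^2$.

Put $\Sigma_i=a_i^2+a_{i+2}^2+\cdots$. As $a_i^2$ is nonincreasing for $i\ge0$, intervals lying in cells $i,i+1,\dots$ contribute at most $\Sigma_i$ in total. If some interval contains $C_0$, it also contains $C_1$ or $C_{-1}$, and the sum is at most $a_0^2+\Sigma_2+\Sigma_1$. Otherwise it is at most $2\Sigma_1$. Both bounds are at most $\Sigma_0+\Sigma_1=\ip z{Pz}$, as required.

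\emph{The value.} Use the normalised cell indicators as a basis, and take Fourier series over the period index $j$. At frequency $\phi$, the operators $P_1$ and $P_2$ project $\mathbb C^2$ onto $(\sqrt\lambda,\sqrt{1-\lambda})$ and $(\sqrt\lambda,\sqrt{1-\lambda}\,e^{\mathrm i\phi})$, while $\chi$ becomes $(1,0)$. Inverting a $2\times2$ matrix gives
\[
\ip z\chi=\frac1{2\pi}\int_0^{2\pi}\frac{1+\gamma(1-\lambda)}{c_1-c_2\cos^2(\phi/2)}\,d\phi=\frac{1+\gamma(1-\lambda)}{\sqrt{c_1(c_1-c_2)}},
\]
where $c_1=(1+\gamma\lambda)(1+\gamma(1-\lambda))$ and $c_2=\gamma^2\lambda(1-\lambda)$. Since $c_1-c_2=1+\gamma$, this is $R(\gamma)$.
\end{proof}

Now let $m=\sqrt r\,\chi$ and
\[
G(s,t)=1-s+\alpha t+r\{Q(s,t)-1\}.
\]
By \eqref{eq:boundary}, for $r>0$ the differences $\min_\Delta G-\beta$ and $r-r^*$ have the same sign. Write $\omega=1/(1-s)$ and $\gamma=\omega t\le1$, so that $Q(s,t)=\omega R(\gamma)$. Substituting $z=\omega\sqrt r f$ in Lemma \ref{lem:var} gives
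\begin{equation}\label{eq:G}
G(s,t)=\sup_z\{1-s+\alpha t+s\|z\|^2-t\Pi(z)-\|z-m\|^2\}.
\end{equation}
The expression in braces is affine in $(s,t)$ on the compact convex set $\Delta$, and is concave and continuous in $z$. Under these conditions the minimax theorem of \citet{Sion} allows $\min_\Delta$ and $\sup_z$ to be exchanged. Evaluating at the three vertices of $\Delta$ yields
\begin{equation}\label{eq:dual}
\min_\Delta G-\beta=\sup_z\{\eta_1(z)-\eta_0(z)/2\},
\end{equation}
where
\[
\eta_1(z)=1-\beta-\|z-m\|^2,\qquad \eta_0(z)=\max\{0,\ 1-\|z\|^2,\ 1-\alpha-\|z\|^2+\Pi(z)\}.
\]

\section{Proof of Theorem \ref{thm:det} (Detection boundary)}\label{app:det}

Put $\ell=2\log N$. We take $\sigma=1$. For any other fixed $\sigma$, rescaling turns the strata into cubes of side $1/\sigma$, which affects only factors $N^{o(1)}$ below.

\subsection{Geometry of a window}

The resolution $k\ge5/\min(\lambda_0,1-\lambda)$ is held fixed as $n$ grows. A window has length at most $2kL$. By (A4), for large $n$, a window that meets a signal meets no other signal and has no changepoint of $\nu$ inside.

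Tile $[-k,k)$ by $D$ intervals of length $1/k$, one for each block. We identify $f\in\R^D$ with the function equal to $\sqrt kf_p$ on the $p$th interval. This preserves norms. Let $\theta=\E y/\sqrt\ell$ be the normalised mean of a window. We call the window:
\begin{itemize}
\item \emph{loud for} an admissible pair if $|\E U|>1$ and $|\E V|>1$ for that pair;
\item \emph{loud} if it is loud for some admissible pair, and \emph{quiet} otherwise;
\item \emph{flat} if $\theta$ is constant on $[2-k,k-2)$.
\end{itemize}

Each signal $I$ has an \emph{aligned} window, in which it starts in block $k^2+1$. Up to a constant, the mean $\theta$ of this window is the block average of $\sqrt{r_I}\chi_I$. Here $\chi_I$ is a unit-norm multiple of the indicator of an interval that starts in $[0,1/k)$ and has length $|I|/(bk)$. This length lies between $|I|/L$ and $|I|/L+2/k$ for large $n$. The next two lemmas do not use (A1).

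\begin{lemma}\label{lem:loud}
Suppose a window contains a signal $I$ that avoids its first and last blocks. For large $n$, there is an admissible pair for which the window is loud and
\[
W\ge N^{\min\{r_I/(300k),\,3\}}
\]
with probability $1-o(1)$, uniformly over signals. A quiet window with no changepoint of $\nu$ inside is flat.
\end{lemma}

\begin{proof}
Write $\delta=\delta_I$, and let $I$ start in block $p$ and end in block $p'$. For large $n$ we have $5\le|I|/b\le k-3$, and $p'-p$ is within 1 of $|I|/b$. Now $\E(y_{p+1}-y_{p-1})=\delta\sqrt b$. Hence some $i\in\{p-1,p\}$ has $(\E U)^2\ge\delta^2b/8$, and likewise for $V$ with some $j\in\{p'-1,p'\}$. This pair is admissible. Since $\delta^2b\ge r_I(\log N)/k\to\infty$, the window is loud for it.

With probability $1-o(1)$ we have $U^2\ge\delta^2b/16$ and $\sum_t(x_{t+b}-x_t)^2\le2b(\delta^2+3)$. The numerator of $\tilde U$ is $\sqrt{2b}\,U$, so $\tilde U^2\ge\min(\delta^2b,b)/64$. The same holds for $\tilde V$. The bound on $W$ follows because $b/\log N\to\infty$.

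Finally, a signal that meets a quiet window must meet its first or last block. It then cannot reach $[2-k,k-2)$.
\end{proof}

\begin{lemma}\label{lem:quiet}
Let $B\ge1$ and $\epsilon,a_0>0$. For each $k\ge k_0(B,\epsilon)$ and all large $n$, the following holds. Suppose $|z|\le B$ and $z=0$ outside $[-B,B]$, and let $\zeta$ be the block average of $z$. Then for every admissible pair and every $a\ge a_0$,
\[
\|H(\theta-a\zeta)\|^2\ge\begin{cases}a^2(\|\zeta\|^2-\epsilon)&\text{for flat windows,}\\ a^2(\|\zeta\|^2-\Pi(z)-\epsilon)&\text{for quiet windows.}\end{cases}
\]
\end{lemma}

\begin{proof}
Take $k>B+3$. Constants in $O(\cdot)$ depend only on $B$. Let $F$ be the union of blocks $i,i+1,j,j+1$. Outside $F$, the vector $H^\top Hf$ equals $f$ minus its mean. So $\|Hf\|$ is at least the distance from $f$ to the constants, measured outside $F$. For a flat window, restrict further to $J=[2-k,k-2)\setminus F$. The squared distance is at least
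\[
a^2\Big\{\int_J\zeta^2-\frac1{|J|}\Big(\int_J\zeta\Big)^2\Big\}=a^2\{\|\zeta\|^2-O(1/k)\}.
\]

For a quiet window, call $p$ active if $|\E(y_{p+1}-y_p)|>\sqrt2$. Setting the other increments to zero gives a vector $\theta'$ with $\|\theta-\theta'\|\le\sqrt{2D^3/\ell}=o(1)$. It is constant on the runs of blocks between active indices. Any two active indices are adjacent or at least $k$ apart. So every run meeting $[-B,B]$ is a single block or has length at least 1, and no two such single-block runs are adjacent. In particular, only $O(1)$ runs meet $[-B,B]$.

Fitting a free constant on each run $J$ gives
\[
\|H(\theta'-a\zeta)\|^2\ge a^2\Big\{\|\zeta\|^2-O(1/k)-\sum_J\frac1{|J\setminus F|}\Big(\int_{J\setminus F}\zeta\Big)^2\Big\},
\]
where empty sets are omitted. A single-block run contributes $O(1/k)$. A long run contributes $(\int_Jz)^2/|J|+O(1/k)$. The sum is thus at most $\Pi(z)+O(1/k)$. Take $k$ large, and then $n$ large enough to absorb $\|\theta-\theta'\|/a_0$.
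\end{proof}

\subsection{Power above the boundary}\label{app:power}

Take any sequence of models in $\mathcal S(r)$. It suffices to show that each subsequence has a further subsequence along which the power tends to 1. If $\max_Ir_I\to\infty$, Lemma \ref{lem:loud} gives a window with $W\ge N^3\ge e^\Lambda$ with probability $1-o(1)$. So assume that all strengths are bounded.

\emph{Choice of a target.} Sort the signals by sign, and into bins of width $1/\log N$ in $r_I$ and in $|I|/L$. Along a subsequence, at least $N^{1-\beta-o(1)}$ signals have a common sign, say positive, and satisfy $r_I=r'+o(1)$ and $|I|/L=\lambda'+o(1)$. Here $r'\ge r$ and $\lambda_0\le\lambda'\le\lambda$. Replacing $(r,\lambda)$ by $(r',\lambda')$ does not decrease $G$. Define $m$ and $\eta_1$ with these new values. By \eqref{eq:dual} and continuity, there are a bounded, compactly supported $z$ and an $\epsilon>0$ such that $\eta_1=\eta_1(z)$ and $\eta_0=\eta_0(z)$ satisfy
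\begin{equation}\label{eq:margin}
\eta_1\ge\eta_0/2+3\epsilon .
\end{equation}

Let $\zeta$ be the block average of $z$. For a window $w$, let $d_w=\|H(\theta_w-\zeta)\|$, and let $\bar d_w$ be the distance from $\theta_w-\zeta$ to the constants. The latter does not depend on $(i,j)$, and
\[
\bar d_w^{\,2}=d_w^2+\ip{\theta_w-\zeta}u^2+\ip{\theta_w-\zeta}v^2 .
\]
Fix $k$ so large that, for large $n$:
\begin{itemize}
\item[(a)] $d_w^2\ge\|z\|^2-2\epsilon$ for flat windows, and $d_w^2\ge\|z\|^2-\Pi(z)-2\epsilon$ for quiet windows;
\item[(b)] $\bar d_w^{\,2}\le\|z-m\|^2+\epsilon$ for the aligned windows of the selected signals;
\item[(c)] $d_w^2\ge\bar d_w^{\,2}-\epsilon$ for all windows that meet a signal.
\end{itemize}
Part (a) follows from Lemma \ref{lem:quiet}, as $\zeta\to z$ when $k\to\infty$. Part (b) holds because $\|\sqrt{r_I}\chi_I-m\|=O(k^{-1/2})+o(1)$ and block averaging is a contraction. In (c), $\theta_w-\zeta$ is a constant plus a function bounded independently of $k$, so both inner products are $O(k^{-1/2})$.

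\emph{Choice of a design.} Fix an offset that gives aligned windows for at least a fraction $1/D$ of the selected signals. These windows are loud by Lemma \ref{lem:loud}, and have $\bar d_w<1$ by (b) and \eqref{eq:margin}. Hence, summing over the windows with this offset,
\[
Y:=\sum_{w\text{ loud},\ \bar d_w\le2}N^{-\bar d_w^{\,2}}\ \ge\ N^{\eta_1-\epsilon-o(1)} .
\]
Fix a pair $(i,j)$ such that the windows loud for it contribute at least $Y/D^2$ to this sum. Let $c$ be the stratum containing $\sqrt\ell H\zeta$. Bounding the Gaussian density on this cube shows that, uniformly in $w$,
\begin{equation}\label{eq:cube}
P(w\in c)=N^{-d_w^2+o(1)}\ \text{ if }d_w\le2,\qquad P(w\in c)\le N^{-4+o(1)}\ \text{ otherwise.}
\end{equation}

\emph{Moments.} We claim that
\begin{equation}\label{eq:moments}
\E S_c\ge YN^{-o(1)},\qquad \E n_c\le(YN^\epsilon+N^{\eta_0+2\epsilon})N^{o(1)} .
\end{equation}
The variables $U,V,\xi$ of a window are independent, and
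\[
\E T=-\{2\Phi(\E U)-1\}\{2\Phi(\E V)-1\}.
\]
If the window meets no signal, (A1) makes one factor zero, and the window is quiet. If it meets a signal, the nonzero increments of $\theta$ of a given sign occur at no more than two adjacent indices. Since $j-i\ge2$, we get $\E U\,\E V\le0$. Thus $\E T\ge0$ for all windows, and $\E T\ge\{2\Phi(1)-1\}^2$ for those loud for $(i,j)$. With \eqref{eq:cube} and $d_w\le\bar d_w$, this gives the first claim.

Loud windows meet signals, so by (c) they contribute at most $YN^{\epsilon+o(1)}+1$ to $\E n_c$. By Lemma \ref{lem:loud} and (A2), at most $2N^{1-\alpha}$ quiet windows are not flat. By (a), the quiet windows therefore contribute at most $N^{\eta_0+2\epsilon+o(1)}$. This proves \eqref{eq:moments}.

\emph{Conclusion.} By \eqref{eq:margin} and \eqref{eq:moments},
\[
\frac{(\E S_c)^2}{\E n_c}\ge N^{\min(\eta_1-2\epsilon,\ 2\eta_1-\eta_0-4\epsilon)-o(1)}\ge N^{\epsilon-o(1)} .
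\]
The windows are independent and $|T|\le1$, so $\operatorname{var}S_c\le\E n_c$. Chebyshev's inequality gives $S_c\ge\E S_c/2$ with probability $1-o(1)$. As $\Lambda=O(\log N)$, Markov's inequality gives $2n_c\Lambda\le(\E S_c/2)^2$ with probability $1-o(1)$. On these two events the test rejects. \qed

\subsection{Impossibility below the boundary}\label{app:lower}

Choose $(s,t)\in\Delta$ with $G(s,t)<\beta$. Put $\omega=1/(1-s)\in(1,2]$, $\gamma=\omega t\le\omega-1$ and $z=\omega\sqrt r\,z_\gamma$. Then $z+\gamma Pz=\omega m$, where $m=\sqrt r\chi$.

\emph{The priors.} Cut the series into $N'=N^{1-o(1)}$ slots of length $\lceil3A_n\rceil L$, with mean zero in any remainder. Measure time in each slot from an integer nearest its centre. Let $h=\lfloor\lambda L\rfloor$. The \emph{signal} has height $\sqrt{r\ell/h}$ on $(0,h]$.

For a large fixed integer $B$, define two \emph{decoys}. For $|j|\le B$, the first is constant on $(jL,(j+1)L]$, with $\sqrt{\ell/L}$ times the value of $P_1z$ on $[j,j+1)$. The second is constant on $(h+jL,h+(j+1)L]$, with $\sqrt{\ell/L}$ times the value of $P_2z$ on $[j+\lambda,j+1+\lambda)$. Both vanish elsewhere, and both satisfy (A1). Divided by $\ell$, the inner products among these three vectors tend to those among $m,P_1z,P_2z$ as $n\to\infty$ and then $B\to\infty$.

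Let $p_d=N^{-\alpha}/\log N$ and $p_s=2N^{1-\beta}/N'$. Under the null prior, each slot independently receives each decoy with probability $p_d/2$, and is otherwise empty. Under the alternative prior, it receives the signal with probability $p_s$, and is otherwise drawn as under the null. The expected number of nuisance changes is $o(N^{1-\alpha})$, and the number of signals is binomial with mean $2N^{1-\beta}$. So the priors give probability $1-o(1)$ to $\mathcal S_0$ and $\mathcal S(r)$, respectively. It suffices to show that the Hellinger distance between the two marginal laws of the data tends to zero.

\emph{The distance.} In one slot, let $f_m,f_1,f_2$ be the likelihood ratios of the signal and the decoys against pure noise, and let $\E_0$ denote expectation under pure noise. The two marginal densities are $f_0$ and $(1-p_s)f_0+p_sf_m$, where
\[
f_0=1-p_d+p_d(f_1+f_2)/2\ \ge\ \max\{1/2,\ p_d\sqrt{f_1f_2}\}.
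\]
For $x\ge-1$ we have $(\sqrt{1+x}-1)^2\le\min(|x|,x^2)\le|x|^\omega$. The squared Hellinger distance in one slot is therefore at most
\[
p_s^\omega\,\E_0\{f_0|f_m/f_0-1|^\omega\}\le2p_s^\omega\,\E_0(f_m^\omega f_0^{1-\omega})\le4p_s^\omega p_d^{-\gamma}\,\E_0\{f_m^\omega(f_1f_2)^{-\gamma/2}\}.
\]
The first step uses $\E_0(f_m^\omega f_0^{1-\omega})\ge1$, which is Jensen's inequality. The last expectation is a Gaussian integral. It equals $N^{X+\epsilon_B+o(1)}$, where $\epsilon_B\to0$ as $B\to\infty$ and
\begin{align*}
X&=\|\omega m-\gamma Pz\|^2-\omega r+\gamma(\|P_1z\|^2+\|P_2z\|^2)/2\\
&=\|z\|^2+\gamma\ip z{Pz}-\omega r=\omega\ip zm-\omega r=\omega r\{Q(s,t)-1\}.
\end{align*}
Squared Hellinger distance is subadditive over independent slots. The total is at most
\[
N^{1-\omega\beta+\alpha\gamma+X+\epsilon_B+o(1)}=N^{\omega\{G(s,t)-\beta\}+\epsilon_B+o(1)},
\]
which tends to zero for large $B$. \qed

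\section{Proof of Corollary \ref{cor:main} (Special cases)}\label{app:cor}

By \eqref{eq:G}, $G$ is convex. Restricting \eqref{eq:boundary} to $t=0$ gives $\max_s(\beta-1+s)(1-s)/s=\rho(\beta)$, attained at $s_0=\min(1/2,\sqrt{1-\beta})$. Hence $r^*\ge\rho(\beta)$. Take $r=\rho(\beta)$. Then $(s_0,0)$ minimises $G$ along the edge $t=0$, with value $\beta$, and
\[
\partial_tG(s_0,0)=\alpha-\lambda r/(1-s_0)^2=\alpha-\lambda\min(4\beta-2,1).
\]
By convexity, $\min_\Delta G=\beta$ exactly when this derivative is nonnegative. This proves part 1.

When $\alpha=0$, \eqref{eq:G} shows that $G$ is nonincreasing in $t$, so we may take $t=s$. Put $Q_0=Q(\frac12,\frac12)=\sqrt{(4-2\lambda)/(1+\lambda)}\in(1,2)$ and $r=(\beta-\frac12)/(Q_0-1)$. Then $G(\frac12,\frac12)=\beta$. The derivative of $G(s,s)$ at $s=1/2$ is
\[
-1+rQ_0\frac{(1-\lambda)(4+\lambda)}{(2-\lambda)(1+\lambda)}=-1+\Big(\beta-\frac12\Big)\frac{(Q_0^2+4)(Q_0+1)}{3Q_0}.
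\]
Since $(Q_0^2+4)(Q_0+1)\le12Q_0$ on $[1,2]$, this is nonpositive for $\beta\le3/4$. So $\min_\Delta G=\beta$ and $r=r^*$. \qed

\section{Proof of Proposition \ref{prop:crowd} (Crowded changes)}\label{app:crowd}

An orthogonal quadratic has two distinct roots in its interval, so $|g|\le1$. If $\E U=0$, then $\E\{g(U)\mid\lfloor U\rfloor\}=0$, and likewise for $V$. Since $U,V,\xi$ are independent, the proof of Theorem \ref{thm:level} applies, with the sums $S_c$ now conditioned on the new strata.

For power, let $\varphi$ be the standard normal density and $\tau\in\R$. On $[a,a+1]$, the difference between $e^{\tau x}$ and its linear interpolant at the roots of $g$ is $\tau^2e^{\tau x'}g(x)/2$, for some $x'\in[a,a+1]$ depending on $x$. The interpolant is orthogonal to $g$, and $e^{\tau x'}\ge e^{\tau x-|\tau|}$. Also $\int g^2\ge1/180$ for any monic quadratic on a unit interval. Hence
\begin{equation}\label{eq:bias}
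\int_a^{a+1}g(x)\varphi(x-\tau)\,dx\ \ge\ \frac{\tau^2e^{-|\tau|}}{360}\min_{a\le x\le a+1}\varphi(x-\tau).
\end{equation}

In Appendix \ref{app:power}, (A1) was used only to prove \eqref{eq:moments}. Choose the design as there, and let $c$ be the stratum containing $\sqrt\ell(H\zeta,\ip\zeta u,\ip\zeta v)$. Now \eqref{eq:cube} holds with $\bar d_w$ in place of $d_w$. Loud windows therefore contribute at most $YN^{o(1)}+1$ to $\E n_c$, and the bound for quiet windows stands because $\bar d_w\ge d_w$.

By \eqref{eq:bias}, every window contributes a nonnegative amount to $\E S_c$. If a window is loud for $(i,j)$ and has $\bar d_w\le2$, then $|\E U|$ and $|\E V|$ lie between 1 and $O(\sqrt\ell)$. It then contributes at least $N^{-\bar d_w^{\,2}-o(1)}$. So \eqref{eq:moments} holds, and the conclusion follows as before. \qed

\section{Proof of Theorem \ref{thm:rec} (Recovery boundary)}\label{app:rec}

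We keep the notation of Appendix \ref{app:det}.

\subsection{Recovery above the boundary}

Choose $0<\epsilon<(1-\lambda)/2$ with $r(1-2\epsilon)\ge\beta$ and $\alpha+r(1-\lambda-2\epsilon)\ge\beta$. The functions $\chi_I$ are uniformly bounded and supported in $[0,2]$. They satisfy $\Pi(\chi_I)\le\lambda+2/k$, and their block averages have squared norm $1-O(1/k)$. Let $\theta_I$ be the mean of the aligned window of $I$. By Lemma \ref{lem:quiet} with $a=\sqrt{r_I}$, we can fix one $k$ such that, for all signals and all admissible pairs,
\begin{equation}\label{eq:far}
\|H(\theta-\theta_I)\|^2\ge\begin{cases}\beta&\text{for flat windows,}\\ \beta-\alpha&\text{for quiet windows.}\end{cases}
\end{equation}

For each signal $I$, take its aligned window and the pair from Lemma \ref{lem:loud}. We claim that this window has $e\ge4/(qK)$ with probability $1-o(1)$, uniformly in $I$ and over $\mathcal S(r)$. If $r_I\ge900k$, this follows from $W\ge N^3$ and $e\ge W/(2MN)$.

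Otherwise $\|\E\xi\|=O(\sqrt\ell)$. With probability $1-o(1)$, the stratum $c$ of the window lies in the ball of radius $2\ell^{1/4}$ about $\E\xi$, and then $\pi(c)=N^{-o(1)}$. We bound the expected number of windows of the design whose vectors $\xi$ fall in this ball. At most $2K$ windows meet a signal. By (A1) all the others are quiet, and by (A2) all but $2N^{1-\alpha}$ of those are flat. By \eqref{eq:far} and the Gaussian tail bound, the expected number is at most
\[
2K+N^{1-\beta+o(1)}+N^{1-\alpha-(\beta-\alpha)+o(1)}\le KN^{o(1)} .
\]
Markov's inequality gives $n_c\le KN^{o(1)}$ with probability $1-o(1)$. By Lemma \ref{lem:loud}, with probability $1-o(1)$ we then have $e\ge N^{r/(300k)-o(1)}/K$, which proves the claim.

Thus $K'=(1-o_p(1))K$ of these windows have $e\ge4/(qK)$, and their cores are disjoint by (A4). Take a power of two $\kappa\in[K/4,K/2]$. With probability $1-o(1)$ we have $|\mathcal R_\kappa|\ge K'\ge\kappa$. The output then uses a value at least $\kappa$, and so has at least $K'$ intervals. At least $K'(1-\mathrm{FDP})$ signals are found. Since $\E(\mathrm{FDP})\le q\to0$, part 1 follows.

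\subsection{Impossibility below the boundary}

Use the alternative prior of Appendix \ref{app:lower}, with both decoys replaced by the average of the signal over $(0,L]$. The squared distance from the signal to this decoy is $r\ell(1-h/L)$. In a slot that contains a signal, $f_m=N^{r+o_p(1)}$ and $f_m/f_1=N^{r(1-\lambda)+o_p(1)}$. The posterior odds of a signal there are at most
\[
N^{\min\{r-\beta,\ r(1-\lambda)+\alpha-\beta\}+o_p(1)},
\]
which tends to zero in probability when $r<r^\circ$.

Fix $\eta\in(0,1/2)$, and call a slot unlikely if its posterior signal probability is at most $\eta^2$. With probability $1-o(1)$, at most $\eta K$ signals lie outside unlikely slots. Each reported interval can find a signal in at most one slot, which is determined by its position. Given the data, the expected number of signals found in unlikely slots is therefore at most $\eta^2|\mathcal R|$.

So with probability at least $1-\eta-o(1)$, the model is in $\mathcal S(r)$ and at most $\eta(|\mathcal R|+K)\le2\eta\max(|\mathcal R|,K)$ signals are found. In that case either the FDP or the fraction not found is at least $1-2\eta$. Letting $\eta\to0$ proves part 2.

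\subsection{Comparison of the boundaries}

Take $r=r^\circ$ and $z=m$ in \eqref{eq:dual}. Then $\eta_1=1-\beta$, and $\Pi(m)\le\lambda r$ gives $\eta_0\le1-\beta$. Hence $\min_\Delta G>\beta$, so $r^\circ>r^*$. \qed

\end{document}
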